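# Following the central paths of power barriers in linear programming: the exact exponent of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the central path of a strictly feasible primal–dual pair of linear programs for the barrier with derivative $-t^{-p}$, $p>0$. This path carries the iterates of the Bregman proximal point method started on it. For $p\neq1$ the theory of self-concordant barriers does not apply. Let $\gamma=p/(1+p)$, let $n$ be the number of variables, and let $\bar\chi$ be the Dikin–Stewart–Todd condition number of the constraint matrix. We prove that $O(n^{2.5}\bar\chi^{|2\gamma-1|}\log(n\bar\chi))$ line segments suffice to follow the path within a factor of two, whatever the cost, the right-hand side and the accuracy. Given $\bar\chi$ and a centered starting pair, an algorithm in real arithmetic finds an exact solution in this many iterations. We also prove that the exponent $|2\gamma-1|$ is optimal for polygonal lines that stay within a constant factor of the path. For barriers that are only asymptotically powers, and feasible sets in the unit cube, the same exponent governs each constant-factor reduction of the path parameter.

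## 1. Introduction

For the linear program

$$\min\{c^{\mathrm T}x: Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n},\tag{1}$$

the proximal point method with the Bregman distance $D_\varphi$ of a barrier $\varphi$ computes

$$x^{k+1}=\arg\min\{c^{\mathrm T}x+\lambda_kD_\varphi(x,x^k):Ax=b\}.\tag{2}$$

When the method starts on the central path of $\varphi$, all its iterates lie on that path; see Iusem, Svaiter and Cruz Neto [2]. We ask how much work it takes to follow this path for the *power barriers*

$$\varphi(x)=\sum_{j=1}^n\phi(x_j),\qquad \phi'(t)=-t^{-p},\quad p>0.\tag{3}$$

Up to a positive factor, these are:

1. $\phi(t)=-t^{1-p}$, for $p<1$;
2. $\phi(t)=-\log t$, for $p=1$;
3. $\phi(t)=t^{1-p}$, for $p>1$ (the inverse barriers).

Cruz Neto, Ferreira, Iusem and Monteiro [1] determined the limits of the derivatives of the path for every barrier such that $-\phi'/(\phi'')^\gamma$ has a positive finite limit at zero, for some $\gamma\in(0,1)$. For (3) one has $\gamma=p/(1+p)$. Their results are asymptotic. They point out that iteration bounds for interior point methods rest on self-concordance, which most of their barriers lack.

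For inverse barriers, den Hertog, Roos and Terlaky [3] obtained iteration bounds that are not polynomial for any fixed $p>1$. Recent counts of Newton steps for Bregman proximal methods, by Laude [10] and by De Marchi, Malitsky and Taylor [11], use self-concordance or generalizations of it. Hochbaum and Shanthikumar [12] solve a single separable convex problem efficiently when $A$ has small subdeterminants, but this gives no bound on the complexity of the path.

Much more is known for the logarithm. Vavasis and Ye [4] follow the entire path in $O(n^{3.5}\log(n\bar\chi))$ iterations, where $\bar\chi$ depends only on $A$. Monteiro and Tsuchiya [5] bound a curvature integral of the path by the same quantity. Dadush, Huiberts, Natura and Végh [6] reduce $n^{3.5}$ in the iteration bound to $n^{2.5}\log n$, with a scaling-invariant algorithm. The number of line segments needed to follow the path is the basis of the lower bounds in [8, 9] and of the algorithm in [7]. All of these works concern self-concordant barriers.

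We show that a theorem of Vavasis–Ye type holds for every power barrier, and we find its exact exponent of $\bar\chi$. Put

$$\theta=|2\gamma-1|=\frac{|p-1|}{p+1},$$

and assume that (1) and its dual are strictly feasible.

- **Upper bound (Theorem 4.3).** The path can be followed within a factor of two by $O(\sqrt n\,m(n-m)\,\bar\chi^{\theta}\log(n\bar\chi))$ segments. From a centered starting pair, and given $\bar\chi$, an algorithm reaches an exact solution in that many iterations. For totally unimodular $A$, as in network flow and transportation problems, the count is $O(n^{2.5+\theta}\log n)$.
- **Lower bound (Theorem 5.1).** For $p\ne1$ and every $\chi\ge3$, some problem with $O(\log\chi)$ variables and $\bar\chi\le\chi$ requires $\chi^\theta/(\log\chi)^{O(1)}$ segments from any polygonal line that stays within a constant factor of the path.

So the index $\gamma$ of [1] determines the global complexity of the path. Among power barriers, the dependence on $\bar\chi$ is logarithmic exactly when $\gamma=1/2$. To our knowledge, neither bound was known for any $p\neq1$.

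Two estimates replace self-concordance. The first interpolates between an orthogonal and an oblique projection, and produces the exponent $\theta$. The second shows that the path bends only near the parameter values $(x_i^*)^ps_j^*$, where $(x^*,s^*)$ is an optimal pair. These values play the role of the crossover events of [4].

Our algorithm combines power series steps, in the manner of Monteiro, Adler and Resende [13], with long steps related to the trust-region steps of Lan, Monteiro and Tsuchiya [14] and to the polarized segments of [7]. The lower bound borrows from Deza, Nematollahi and Terlaky [15] the idea of bending a path with redundant constraints. It also uses the relation between tent maps and the parabola exploited by Yarotsky [16].

Section 2 contains definitions and known facts. Section 3 bounds the derivatives of the paths. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats asymptotically power barriers, and two technical proofs are given in the Appendix.

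### 1.1 Notation

Products, quotients, powers, logarithms and inequalities of vectors are componentwise, and $\mathbf 1$ is the vector of ones. We write $X,S,W,Z$ for the diagonal matrices of the vectors $x,s,w,z$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The letter $C$ denotes a positive constant that depends only on $p$ and may change between occurrences. Numbered constants also depend only on $p$, and stay fixed.

## 2. Preliminaries

Let $A$ have rank $m$, with $1\le m<n$, and put $L=\operatorname{Null}A$. The linear equations of (1) and its dual are

$$Ax=b,\qquad s\in c+L^\perp .\tag{4}$$

A solution of (4) with $x,s>0$ is called an *interior pair*. We assume throughout:

**(A1)** An interior pair exists.

For vectors $x,s$ with nonzero components, put $D=XS^{-1}$. Whenever $ADA^{\mathrm T}$ is invertible, define

$$M=A^{\mathrm T}(ADA^{\mathrm T})^{-1}A,\qquad V=S^{-1}MX,\qquad U=I-V .\tag{5}$$

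Then $V$ is the projection onto $S^{-1}L^\perp$ along $X^{-1}L$. We write $u=U\mathbf 1$ and $v=V\mathbf 1$, so that $u+v=\mathbf 1$.

**Proposition 2.1.** *The map $(x,s)\mapsto\omega=\log(x^ps)$ is an analytic diffeomorphism from the set of interior pairs onto $\mathbb R^n$. Its inverse $(x[\omega],s[\omega])$ satisfies*

$$p\,\frac{dx}{x}=U\,d\omega,\qquad \frac{ds}{s}=V\,d\omega .\tag{6}$$

*Proof.* The equations (4) and $x^ps=e^\omega$ are the optimality conditions for minimizing the strictly convex function $c^{\mathrm T}x+\sum_je^{\omega_j}\phi(x_j)$ over the feasible set. By (A1) we may replace $c$ by a positive vector, so this function is coercive. Its minimizer is positive because $\phi'(0+)=-\infty$. Hence the map is bijective.

The linearized equations are $p\,dx/x+ds/s=d\omega$, $dx\in L$ and $ds\in L^\perp$. Their unique solution is (6), and the inverse function theorem completes the proof. ∎

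The *central path* $(x(\mu),s(\mu))$, $\mu>0$, is defined by $x^ps=\mu\mathbf 1$. If $x^k=x(\mu_k)$ in (2), the optimality conditions give $x^{k+1}=x(\mu_{k+1})$ with $1/\mu_{k+1}=1/\mu_k+1/\lambda_k$. We measure centrality by

$$\delta(x,s,\mu)=\|\log(x^ps/\mu)\|_\infty .$$

The *trajectory* through the interior pair $(x[\omega],s[\omega])$ is $(x^t,s^t)=(x[\omega-t\mathbf 1],s[\omega-t\mathbf 1])$, where the superscript $t$ is a time index. The quantity $\delta(x^t,s^t,e^{-t}\mu)$ does not depend on $t$, and by (6),

$$\frac{d}{dt}\log x^t=-\frac up,\qquad \frac{d}{dt}\log s^t=-v,\tag{7}$$

with $u,v$ evaluated at $(x^t,s^t)$. On the central path, $su$ is the perturbed dual path $s(\mu)-\mu\dot s(\mu)$ of [1].

For $R>1$, let

$$\mathcal N(R)=\{x:\ Ax=b,\ \ x(\mu)/R\le x\le R\,x(\mu)\text{ for some }\mu>0\}.$$

Let $\operatorname{seg}_R$ be the least $N$ such that any two points of the primal central path are joined, inside $\mathcal N(R)$, by a polygonal line with at most $N$ segments.

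A *basis* is an index set $B$ such that $A_B$ is square and invertible. The condition number of $A$ is

$$\bar\chi=\max_B\|A_B^{-1}A\|\ge1 .$$

An *elementary vector* of a subspace is a nonzero vector of minimal support in it. Let $\kappa(L)$ be the largest ratio $|g_i/g_j|$ between nonzero components of an elementary vector $g$ of $L$. We use the following known facts; see [6, 17] for (i) and (ii), and [18] for (iii).

**Proposition 2.2.**

(i) *$\kappa(L)=\kappa(L^\perp)$ and $\kappa(L)\le\bar\chi\le n\kappa(L)$.*

(ii) *Every vector $y$ in a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors, each of whose nonzero components has the sign of the corresponding component of $y$.*

(iii) *Let $E_B$ be the coordinate embedding of $\mathbb R^B$ in $\mathbb R^n$. If $D$ is diagonal and $ADA^{\mathrm T}$ is invertible, then*

$$DM=\sum_B\pi_B(D)\,E_BA_B^{-1}A,\qquad \pi_B(D)=\frac{(\det A_B)^2\prod_{j\in B}D_{jj}}{\det(ADA^{\mathrm T})},\qquad\sum_B\pi_B(D)=1.$$

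The identities in (iii) are rational in $D$, so they also hold for complex $D$. For positive $D$ they give $\|DM\|=\|MD\|\le\bar\chi$. Since $V_{kj}=M_{kj}x_j/s_k$, all positive $x,s$ satisfy

$$|V_{kj}|,\ |U_{kj}|\le2\bar\chi\min\{x_j/x_k,\ s_j/s_k\}.\tag{8}$$

## 3. Uniform bounds on the derivatives of the paths

### 3.1 The speed of the paths

On the logarithmic central path, $V$ is an orthogonal projection. The next lemma is the substitute for this fact. It requires no feasibility, and it allows complex vectors for use in section 4.

**Lemma 3.1.** *Let $x,s\in\mathbb C^n$ have nonzero components, and suppose that $x/s=|x/s|\,e^{\mathrm iz}$ with $z\in\mathbb R^n$ and $\|z\|\le1$. Put $w=|x|^p|s|$. Then $V$ is defined and*

$$\|V\|\le2\bar\chi^{\theta}\,\frac{\max_jw_j}{\min_jw_j}.$$

*Proof.* Let $F(\zeta)=|D|^\zeta M|D|^{1-\zeta}$ for $\zeta\in\mathbb C$. Lemma A1 in the Appendix shows that $M$ is defined and that

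$$\|F(1/2)\|\le2,\qquad\|F(0)\|=\|F(1)\|\le2\bar\chi .$$

The function $F$ is entire, and its norm depends only on $\operatorname{Re}\zeta$. By Hadamard's three-lines theorem, $\log\|F\|$ is convex on the real axis. The point $\gamma$ lies at the fraction $\theta$ of the way from $1/2$ to an endpoint of $[0,1]$. Therefore $\|F(\gamma)\|\le2\bar\chi^\theta$.

Since $1-\gamma=1/(1+p)$, we have $|X|=|D|^{1-\gamma}W^{1-\gamma}$ and $|S|^{-1}=W^{\gamma-1}|D|^\gamma$. Diagonal unitary factors do not change the norm, so

$$\|V\|=\|W^{\gamma-1}F(\gamma)W^{1-\gamma}\|,$$

which gives the result. ∎

**Corollary 3.2.** *If $(x,s)$ is an interior pair with $\delta(x,s,\mu)\le1$, then $\|u\|,\|v\|\le C\sqrt n\,\bar\chi^\theta$. If $\omega$ and $\omega'$ are both within distance $1$ of $(\log\mu)\mathbf 1$ in the maximum norm, then*

$$\Big\|\log\frac{x[\omega]}{x[\omega']}\Big\|+\Big\|\log\frac{s[\omega]}{s[\omega']}\Big\|\le C\bar\chi^\theta\|\omega-\omega'\|.$$

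*Proof.* Apply Lemma 3.1 with $z=0$, and integrate (6) along the segment from $\omega$ to $\omega'$. ∎

### 3.2 Where the paths bend

Fix basic optimal solutions $x^*$ and $s^*$ of (1) and its dual. They have at most $m$ and $n-m$ nonzero components, respectively. Hence the set

$$\mathcal T=\{\log((x_i^*)^ps_j^*):\ x_i^*>0,\ s_j^*>0\}$$

has at most $m(n-m)$ elements. The distance to the empty set is $+\infty$.

**Lemma 3.3.** *If $(x,s)$ is an interior pair with $\delta(x,s,\mu)\le1$, then $x^*\le Kx$ and $s^*\le Ks$, where $K=(n\bar\chi)^C$.*

*Proof.* Suppose that $x_j^*>x_j$. Decompose $x^*-x\in L$ by Proposition 2.2(ii), and take a summand $g$ with $g_j\ge(x_j^*-x_j)/n$. The point $x^*-g$ lies componentwise between $x$ and $x^*$, so it is feasible. Thus $s^{\mathrm T}g=c^{\mathrm T}g\le0$.

If $g_i<0$, then $|g_i|\le x_i$, and so $s_i\le e\mu|g_i|^{-p}$. Using Proposition 2.2(i), we obtain

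$$e^{-1}\mu x_j^{-p}g_j\le s_jg_j\le\sum_{g_i<0}s_i|g_i|\le e\mu\sum_{g_i<0}|g_i|^{1-p}\le e\mu\,n\bar\chi^{|1-p|}g_j^{1-p}.$$

Hence $(g_j/x_j)^p\le e^2n\bar\chi^{|1-p|}$, which proves the first bound.

The components of $s^{1/p}x$ are within a factor $e^{1/p}$ of $\mu^{1/p}$. The same argument, applied to the dual problem with $L^\perp$ and the exponent $1/p$, proves the second bound. ∎

**Theorem 3.4.** *Let $a=\min\{1,1/p\}$. If $(x,s)$ is an interior pair with $\delta(x,s,\mu)\le1$, then*

$$|u_kv_k|\le(n\bar\chi)^C\exp\big(-a\operatorname{dist}(\log\mu,\mathcal T)\big),\qquad k=1,\dots,n .$$

*Proof.* Since $x-x^*\in L$ and $s-s^*\in L^\perp$, we have

$$v=V(x^*/x),\qquad u=U(s^*/s).\tag{9}$$

If $\mathcal T$ is empty, then $u=0$ or $v=0$, and we are done.

Otherwise fix $k$. For $x_i^*>0$, put $\ell_i=p\log(x_i^*/x_k)$. The two bounds in (8), together with Lemma 3.3, give

$$|V_{ki}|\frac{x_i^*}{x_i}\le2\bar\chi\,e^{\ell_i/p},\qquad 
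|V_{ki}|\frac{x_i^*}{x_i}\le2e^2\bar\chi K\Big(\frac{x_k}{x_i}\Big)^p\le2e^2\bar\chi K^{1+p}e^{-\ell_i}.$$

So this term of $v_k$ is at most $(n\bar\chi)^Ce^{-a|\ell_i|}$.

For $s_j^*>0$, put $\ell_j'=\log(s_j^*/s_k)$. In the same way,

$$|U_{kj}|\frac{s_j^*}{s_j}\le2\bar\chi\,e^{\ell_j'},\qquad 
|U_{kj}|\frac{s_j^*}{s_j}\le2e^{2/p}\bar\chi K^{1+1/p}e^{-\ell_j'/p}.$$

So this term of $u_k$ is at most $(n\bar\chi)^Ce^{-a|\ell'_j|}$.

Finally,

$$|\ell_i|+|\ell_j'|\ge\big|\log((x_i^*)^ps_j^*)-\log(x_k^ps_k)\big|\ge\operatorname{dist}(\log\mu,\mathcal T)-1 .$$

Multiplying the two sums in (9) proves the theorem. ∎

Away from $\mathcal T$, each $u_k$ is therefore close to $0$ or to $1$, and the trajectories are almost straight. For an interior pair $(x,s)$, let $P=\{k:u_k<1/2\}$, let $Q$ be its complement, and define

$$\hat x(t)=(x_P,\ e^{-t/p}x_Q),\qquad\hat s(t)=(e^{-t}s_P,\ s_Q),\qquad t\in[0,\infty].\tag{10}$$

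Note that $\hat x(t)^p\hat s(t)=e^{-t}x^ps$.

**Corollary 3.5.** *There is a constant $C_1$ with the following property. Let $0<\varepsilon<1$ and $\delta(x,s,\mu)\le1$. If the interval $[\log\mu-t,\log\mu]$ has distance at least $\Lambda=C_1\log(n\bar\chi/\varepsilon)$ from $\mathcal T$, then*

$$\|x^t/\hat x(t)-\mathbf 1\|\le\varepsilon,\qquad\|s^t/\hat s(t)-\mathbf 1\|\le\varepsilon .$$

*Proof.* For large $C_1$, Theorem 3.4 gives $|u_kv_k|<1/4$ along this part of the trajectory, so $u_k$ never equals $1/2$. Consequently $|u_k|\le2|u_kv_k|$ throughout for $k\in P$, and $|v_k|\le2|u_kv_k|$ throughout for $k\in Q$.

By (7), the derivatives of $\log(x_k^t/\hat x_k(t))$ and $\log(s_k^t/\hat s_k(t))$ are $-u_k/p$ and $u_k$ if $k\in P$. They are $v_k/p$ and $-v_k$ if $k\in Q$.

The interval lies in one component of $\mathbb R\setminus\mathcal T$, so the integral of $\exp(-a\operatorname{dist}(\cdot,\mathcal T))$ over it is at most $2e^{-a\Lambda}/a$. Each logarithm is thus at most $(n\bar\chi)^Ce^{-a\Lambda}$ in absolute value. For large $C_1$ this is at most $\varepsilon/(2\sqrt n)$, which suffices. ∎

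## 4. The path-following sequence

Let a number $\chi\ge\bar\chi$ be given, and put $\varepsilon=(n\chi)^{-C_2}\le1/25$. The constant $C_2$ is chosen in the proof of Theorem 4.3. The algorithm uses two kinds of steps. The first is justified by the next lemma, which is proved in the Appendix.

**Lemma 4.1.** *There is a constant $C_3\geq1$ such that the following holds with*

$$h=\frac1{C_3\sqrt n\,\chi^\theta},\qquad q=\lceil\log_2(4/\varepsilon)\rceil .$$

*Let $(x,s)$ be an interior pair with $\delta(x,s,\mu)\le1$.*

(i) *For $0\le t\le h$, the components of $x^t/x$ and $s^t/s$ lie in $[e^{-1/4},e^{1/4}]$.*

(ii) *Let $(x',s')$ be the value at $t=h$ of the Taylor polynomial of degree $q$ of $(x^t,s^t)$ at $t=0$. Then $(x',s')$ is an interior pair, and its componentwise relative error with respect to the trajectory at time $h$ is at most $\varepsilon$.*

The *short step* replaces $(x,s,\mu)$ by $(x',s',e^{-h}\mu)$. The Taylor coefficients are found by comparing powers of $t$ in (4) and in $p\,s\dot x+x\dot s=-xs$. This requires $q$ linear systems with the single matrix $ADA^{\mathrm T}$.

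For the second kind of step, call $t\in[0,\infty]$ *admissible* if there are vectors $\xi,\zeta$ with $\|\xi\|,\|\zeta\|\le\varepsilon$ such that

$$x'=\hat x(t)(\mathbf 1+\xi),\qquad s'=\hat s(t)(\mathbf 1+\zeta)\tag{11}$$

satisfy (4). The value $0$ is admissible, and by compactness there is a largest admissible value $t^*$. The *long step* replaces $(x,s,\mu)$ by $(x',s',e^{-t^*}\mu)$, using (11) at $t^*$ with $\xi$ and $\zeta$ of least norm. If $t^*=\infty$, then $x'$ and $s'$ are feasible and complementary, hence optimal.

For finite $t$, the least value of $\|\xi\|^2$ is

$$(b-A\hat x(t))^{\mathrm T}\big(A\hat X(t)^2A^{\mathrm T}\big)^{-1}(b-A\hat x(t)).$$

This is a rational function of $e^{-t/p}$ of degree $O(n)$. The least value of $\|\zeta\|^2$ is likewise rational in $e^{-t}$. So $t^*$ is determined by the roots of two univariate polynomials of degree $O(n)$.

**Lemma 4.2.** *For every finite $t\le t^*$ there are points of the segments $[x,x']$ and $[s,s']$ of the long step, depending continuously on $t$, which have the form (11) at $t$ with $\|\xi\|,\|\zeta\|\le\varepsilon$.*

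*Proof.* We may assume that $t^*>0$. For $\lambda=(1-e^{-t/p})/(1-e^{-t^*/p})$ we have $\hat x(t)=(1-\lambda)x+\lambda\hat x(t^*)$. Hence

$$(1-\lambda)x+\lambda x'=\hat x(t)+\lambda\hat x(t^*)\xi,\qquad0\le\lambda\hat x(t^*)\le\hat x(t).$$

This proves the primal claim. The dual claim follows with $\lambda=(1-e^{-t})/(1-e^{-t^*})$. ∎

**Algorithm.** Each iteration consists of a short step followed by a long step. Stop when $t^*=\infty$.

**Theorem 4.3.** *Assume (A1), and let $p>0$ and $\chi\ge\bar\chi$. Start the algorithm at an interior pair with $\delta(x,s,\mu_0)\le1/2$. Then it stops at an optimal pair after at most*

$$C\sqrt n\;m(n-m)\,\chi^{\theta}\log(n\chi)$$

*iterations. If the starting pair is $(x(\mu_0),s(\mu_0))$, the polygonal line through the primal iterates, without its final point, has a continuous parametrization $\tilde x(\mu)$, $0<\mu\le\mu_0$, with*

$$x(\mu)/2\le\tilde x(\mu)\le2x(\mu).$$

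*The same holds for the dual iterates. In particular,*

$$\operatorname{seg}_2\le C\sqrt n\;m(n-m)\,\bar\chi^{\theta}\log(n\bar\chi).$$

*Proof.* Take $\Lambda$ from Corollary 3.5, and put $N=\lceil|\mathcal T|(2\Lambda/h+2)\rceil+1$.

Each step changes the vector $\log(x^ps/\mu)$ by at most $2(p+1)\varepsilon$ in the maximum norm. During the first $N+1$ iterations its total change is therefore at most

$$\varepsilon'=4(p+1)(N+1)\varepsilon .$$

We have $N\le C(1+C_2)n^{2.5}\chi\log(n\chi)$ and $n\chi\ge2$. So we can fix $C_2$ large enough that $\varepsilon'\le1/2$, and that the right-hand side in Corollary 3.2 is at most $1/10$ whenever $\|\omega-\omega'\|_\infty\le\varepsilon'$. In particular, $\delta\le1$ during these iterations.

Label each iteration by the value of $\log\mu$ at the start of its long step. Successive labels decrease by at least $h$. Thus at most $|\mathcal T|(2\Lambda/h+1)$ labels lie within distance $\Lambda$ of $\mathcal T$.

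The rest of the real line consists of at most $|\mathcal T|+1$ open intervals. If a label lies in one of them, Corollary 3.5 shows that the long step reaches at least the lower endpoint of that interval. If this endpoint is $-\infty$, the algorithm stops. So each interval contains at most one label.

There are thus at most $N$ labels, and iteration $N+1$ cannot occur. This proves the iteration bound.

Now suppose that the starting pair is on the central path. Parametrize each long step by Lemma 4.2. The point assigned to $\mu$ belongs to an interior pair with $\delta\le\varepsilon'$, so it is within a factor $e^{1/10}$ of $x(\mu)$.

Parametrize each short step linearly in $t\in[0,h]$. By Lemma 4.1, its points are within a factor $e^{1/2+2\varepsilon}$ of the trajectory through the current pair. That trajectory is within a factor $e^{1/10}$ of the central path. Since $0.6+2\varepsilon<\log2$, the bound on $\tilde x$ follows. The dual argument is identical.

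Finally, to join $x(\mu_0)$ to $x(\mu_1)$ with $\mu_1<\mu_0$, follow $\tilde x$ down to $\mu_1$ and add the segment from $\tilde x(\mu_1)$ to $x(\mu_1)$. Taking $\chi=\bar\chi$ gives the bound on $\operatorname{seg}_2$. ∎

If $A$ is totally unimodular, then $\kappa(L)=1$ and we may take $\chi=n$. The number of iterations is then $O(n^{2.5+\theta}\log n)$ for all $b$ and $c$ satisfying (A1).

## 5. Sharpness of the exponent

**Theorem 5.1.** *Let $p\ne1$, $\chi\ge3$ and $R\ge2$. There are a problem (1) and parameters $\mu_1<\mu_0\le5\mu_1$ with the following properties. The problem satisfies (A1), has a bounded feasible set, and has $n\le C\log\chi$ and $\bar\chi\le\chi$. Every polygonal line in $\mathcal N(R)$ from $x(\mu_0)$ to $x(\mu_1)$ has at least*

$$\frac{\chi^{\theta}}{(R\log\chi)^C}$$

*segments.*

We first describe the problem. Let $d>r\ge1$ be integers and $\eta=4^{-r}$. For $y=(y_0,\dots,y_d)$ and $1\le i\le d$, put

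$$a_i^\pm(y)=1+y_i\pm2y_{i-1},\qquad a_i^0(y)=1-y_i .$$

Since $p\neq1$, we can define positive numbers $\sigma_i$ and $\tau_i$ by

$$\sigma_i^{1-p}=4^{-i}\eta^{1+p},\qquad\tau_i^{1-p}=2\cdot4^{-i}/\eta .$$

Let $x\in\mathbb R^{4d}$ have the components

$$\sigma_ia_i^+(y),\quad\sigma_ia_i^-(y),\quad\sigma_ia_i^0(y),\quad\tau_i(1-\eta y_i),\qquad1\le i\le d .\tag{12}$$

The map $y\mapsto x$ is affine and injective. Let $Ax=b$ describe its image, and let the objective be $y_0=(a_1^+-a_1^-)/4$. We identify $x$ with $y$.

Every feasible $y$ lies in $[-1,1]^{d+1}$, and $y=0$ is strictly feasible. Since the feasible set is bounded, the dual is also strictly feasible, so (A1) holds.

The optimal value is $-1$, attained at $(-1,1,\dots,1)$. By symmetry, the minimizer of the barrier has $y_0=0$. Hence $y_0$ takes every value in $(-1,0)$ along the central path.

Let $f(t)=2|t|-1$ be the tent map, and note that $\min\{a_i^+,a_i^-\}=y_i-f(y_{i-1})$.

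**Lemma 5.2.** *Let $y$ be the point of the central path with parameter $\mu$.*

(i) *For $1\le i\le d-r$, we have $0\le y_i-f(y_{i-1})\le C2^{-r}$.*

(ii) *If $|y_0|\le1/2$, then $|2y_0+1/\mu|\le1/8+C\eta$.*

*Proof.* Fix $i\le d-r$. Consider a vector $y'$ with

$$|y'_{i-1}|\le1-\eta,\qquad y_j'=f(y_{j-1}')+\eta\quad(j\ge i).$$

If $i\ge2$, we also require $y'_j=y_j$ for all $j<i$. By induction, $|y_j'|\le1-\eta$ for $j\ge i$. For these $j$, the three numbers $a_j^+(y')$, $a_j^-(y')$, $a_j^0(y')$ are at least $\eta$, and $a_j^+(y')a_j^-(y')\le4\eta$.

The derivative of $y_0/\mu+\varphi$ at $y$ in the direction $y-y'$ vanishes. That is,

$$\frac{y_0-y_0'}{\mu}+2\sum_{j\ge i}4^{-j}\frac{y_j-y_j'}{(1-\eta y_j)^{p}}
=\eta^{1+p}\sum_{j\ge i}4^{-j}\sum_{\star\in\{+,-,0\}}\frac{a_j^\star(y)-a_j^\star(y')}{a_j^\star(y)^p}.\tag{13}$$

A fraction on the right is nonpositive if $a_j^\star(y)\le\eta$, and is at most $4\eta^{-p}$ otherwise. Also, $|(1-\eta y_j)^{-p}-1|\le C\eta$. Therefore

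$$\frac{y_0-y_0'}{\mu}+2\sum_{j\ge i}4^{-j}(y_j-y_j')\le C\eta\,4^{-i}.\tag{14}$$

The identity $a_j^+a_j^-=1+2y_j+y_j^2-4y_{j-1}^2$ telescopes to

$$2\sum_{j\ge i}4^{-j}y_j=\sum_{j\ge i}4^{-j}(a_j^+a_j^--1)+4^{1-i}y_{i-1}^2-4^{-d}y_d^2 .$$

Insert this into (14), for $y$ and for $y'$. Using $a_j^+(y)a_j^-(y)\ge0$ for $j>i$ and $4^{-d}\le\eta4^{-i}$, we get

$$\frac{y_0-y_0'}{\mu}+4^{-i}a_i^+(y)a_i^-(y)+4^{1-i}\big(y_{i-1}^2-(y_{i-1}')^2\big)\le C\eta\,4^{-i}.\tag{15}$$

To prove (i), suppose first that $|y_{i-1}|\le1-\eta$, and take $y'_j=y_j$ for $j<i$. Then (15) gives $a_i^+(y)a_i^-(y)\le C\eta$, so the smaller factor is at most $C2^{-r}$. If instead $|y_{i-1}|>1-\eta$, then $y_i\le1$ gives $y_i-f(y_{i-1})\le2\eta$.

To prove (ii), take $i=1$ and $y_0'=y_0\pm1/8$. Then (15) gives $(y_0-y_0')(y_0+y_0'+1/\mu)\le C\eta$ for both signs. ∎

**Lemma 5.3.** *The problem (12) has $\bar\chi\le8d\,\eta^{-C}2^{d/\theta}$.*

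*Proof.* Substitute $y_i=2^i\xi_i$. The linear part of (12) becomes $\Sigma G\xi$, where $\Sigma$ is a positive diagonal matrix and every component of $G\xi$ is $\xi_i\pm\xi_{i-1}$ or $-\xi_i$. Thus $L=\Sigma\operatorname{Im}G$.

For $\xi\neq0$, the vector $G\operatorname{sign}(\xi)$ is nonzero, and its support is contained in that of $G\xi$. Every elementary vector of $\operatorname{Im}G$ is therefore a multiple of a vector with entries in $\{0,\pm1,\pm2\}$. It follows that

$$\kappa(L)\le2\,\frac{\max_j\Sigma_{jj}}{\min_j\Sigma_{jj}} .$$

The entries of $\Sigma$ at level $i$ are $2^i\sigma_i$ and $2^i\eta\tau_i$. Up to factors in $[\eta^C,\eta^{-C}]$, both equal

$$2^i\,4^{-i/(1-p)}=2^{\,i(p+1)/(p-1)} .$$

Since $|(p+1)/(p-1)|=1/\theta$, Proposition 2.2(i) gives the result. ∎

*Proof of Theorem 5.1.* Let $\ell\ge3$ and $1\le k\le2^{\ell-2}$ be integers. Let $r$ be the least integer with $2^r\ge C_4R\,4^\ell$, and put $d=k\ell+r$. Choose $C_4$ so large that the bound in Lemma 5.2(i) is at most $4^{-\ell}/R$, and the bound in Lemma 5.2(ii) is at most $1/4$.

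Let $\mu_0$ and $\mu_1$ be parameters at which $y_0=-1/4$ and $y_0=-1/2$, respectively. Lemma 5.2(ii) gives $\mu_1<\mu_0\le5\mu_1$.

The quantities $a_i^\pm$ are positive multiples of components of $x$. So every point of $\mathcal N(R)$ satisfies $|y_i-f(y_{i-1})|\le4^{-\ell}$ for $i\le k\ell$. Write $f^\ell$ for the $\ell$-th iterate of $f$, and put $\Delta=2^{1-\ell}$. Since $f$ is $2$-Lipschitz, on $\mathcal N(R)$ we have

$$|y_{i+\ell}-f^\ell(y_i)|\le\Delta,\qquad0\le i\le(k-1)\ell .\tag{16}$$

The map $f^\ell$ takes the values $1$ and $-1$ alternately at the multiples of $\Delta$ in $[-1,1]$.

Consider a polygonal line in $\mathcal N(R)$ from $x(\mu_0)$ to $x(\mu_1)$. Call a subarc a *sweep* of $y_i$ if $y_i\le-1+\Delta$ at one end and $y_i\ge1-\Delta$ at the other. By (16), a subarc on which $y_i$ moves between consecutive multiples of $\Delta$ is a sweep of $y_{i+\ell}$.

Since $y_0$ goes from $-1/4$ to $-1/2$, the line contains $2^{\ell-3}$ nonoverlapping sweeps of $y_\ell$. Each sweep of $y_i$ in turn contains $2^\ell-2$ nonoverlapping sweeps of $y_{i+\ell}$. The number of nonoverlapping sweeps of $y_{k\ell}$ is therefore at least

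$$2^{\ell-3}(2^\ell-2)^{k-1}\ge2^{k\ell-3}\big(1-k2^{1-\ell}\big)\ge2^{k\ell-4}.$$

Each sweep contributes at least $1$ to the total variation of $y_{k\ell}$, and each segment contributes at most $2$. So the line has at least $2^{k\ell-5}$ segments.

By Lemma 5.3 and the choice of $r$, there is $C_5\ge1$ with

$$\bar\chi\le(R2^\ell)^{C_5}\,2^{k\ell/\theta}.\tag{17}$$

Now let $\ell\ge3$ be the least integer with $2^{\ell-2}\ge\log_2\chi$. Let $k$ be the largest integer for which the right-hand side of (17) is at most $\chi$. Then $k\le2^{\ell-2}$, and maximality gives

$$2^{k\ell-5}\ge\chi^\theta/(R\log\chi)^C .$$

If $k\ge1$, then $R\le\chi$ and $n=4d\le C\log\chi$, so the theorem follows. If $k\le0$, the claimed bound is below $1$, and the problem $\min\{x_2:x_1+x_2=1,\ x\ge0\}$ suffices. ∎

## 6. Final remarks

The exponent $\theta$ does not depend on exact homogeneity of the barrier. Consider the following hypothesis, which is that of [1] for identical components with a positive second derivative.

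**(H)** The function $\phi$ is twice continuously differentiable on $(0,\infty)$, with $\phi''>0$ and $\phi'(0+)=-\infty$. For some $\gamma\in(0,1)$, the ratio $-\phi'(t)/\phi''(t)^\gamma$ has a positive finite limit as $t\to0$.

In the next theorem, $x(\mu)$ minimizes $c^{\mathrm T}x+\mu\sum_j\phi(x_j)$ over the feasible set, and the constants may depend on $\phi$.

**Theorem 6.1.** *Assume (H), put $\theta=|2\gamma-1|$, and consider problems that satisfy (A1) and have feasible set contained in $[0,1]^n$.*

(i) *Any two points $x(\mu_0)$ and $x(\mu_1)$ are joined in $\mathcal N(2)$ by at most $1+C\sqrt n\,\bar\chi^\theta|\log(\mu_0/\mu_1)|$ segments.*

(ii) *If $\gamma\ne1/2$, the conclusion of Theorem 5.1 holds with such a problem.*

*Proof.* Put $p=\gamma/(1-\gamma)$. By [1, equation (A8)], $-t^p\phi'(t)$ tends to a positive finite limit $\nu$ as $t\to0$. By (H), the function $t^{1+p}\phi''(t)$ is then bounded above and away from zero on $(0,1]$.

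(i) Put $\tilde s=x\,\phi''(x)$ and $g=-\phi'(x)/\tilde s$. The components of $g$ are bounded. Differentiating $c/\mu+\phi'(x)\in L^\perp$ gives $\tilde s\,(\mu\dot x/x-g)\in L^\perp$, while $\dot x\in L$. Hence $\mu\dot x/x=Ug$, where $U$ is formed from $(x,\tilde s)$. Lemma 3.1 gives

$$\|\mu\dot x/x\|\le C\sqrt n\,\bar\chi^\theta .$$

Cut the path into arcs on which $\log x$ has length at most $\log2$, and take their chords.

(ii) Multiply all components in (12) by a common small positive number. This leaves $A$ unchanged. We can thereby ensure that the feasible set lies in $[0,1]^n$, and that $-x_j^p\phi'(x_j)/\nu\in[1-\eta,1+\eta]$ at all its positive points.

After rescaling $\mu$, equation (13) holds with each barrier term multiplied by a factor in $[1-\eta,1+\eta]$. This only changes the constant in (14). The rest of the proof is the same. ∎

We close with three comments.

First, Theorem 3.4 is also informative for the logarithm. Use Corollary 3.2 within distance $C\log(n\bar\chi)$ of $\mathcal T$, and Theorem 3.4 elsewhere. For every power barrier this gives

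$$\int_0^\infty\|uv\|^{1/2}\,\frac{d\mu}{\mu}\le C\sqrt n\;m(n-m)\,\bar\chi^\theta\log(n\bar\chi)$$

along the central path. For $p=1$ this is the curvature integral of [5], with $n^{3.5}$ replaced by at most $n^{2.5}$. The same power of $n$ appears in the iteration bound of [6].

Second, for the logarithm one may replace $\bar\chi$ by its infimum over column scalings of $A$ [5, 6]. No other power barrier allows this. The proof of Lemma 5.3 shows that a column scaling of the problem (12) has condition number at most $2n$.

Third, our results have limits. The upper bounds concern the central path, and do not cover proximal trajectories from arbitrary starting points. The lower bound concerns polygonal lines that remain in $\mathcal N(R)$, and does not restrict methods that leave this set. We do not claim that the power of $n$ in Theorem 4.3 is optimal. The entropy barrier does not satisfy (H) and is not covered.

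## Appendix A

**Lemma A1.** *Let $D=|D|e^{\mathrm iZ}$ be an invertible diagonal matrix, with $z$ real and $\|z\|\le1$. Then $ADA^{\mathrm T}$ is invertible, and*

$$\big\||D|^{1/2}M|D|^{1/2}\big\|\le2,\qquad\big\||D|M\big\|=\big\|M|D|\big\|\le2\bar\chi .$$

*Proof.* Let the columns of the real matrix $H$ form an orthonormal basis of $\operatorname{Im}(|D|^{1/2}A^{\mathrm T})$. For every $\xi\in\mathbb C^m$,

$$\operatorname{Re}\big(\bar\xi^{\,\mathrm T}H^{\mathrm T}e^{\mathrm iZ}H\xi\big)\ge(\cos1)\|\xi\|^2\ge\|\xi\|^2/2 .$$

So $H^{\mathrm T}e^{\mathrm iZ}H$ has an inverse of norm at most $2$. It follows that $ADA^{\mathrm T}$ is invertible and that

$$|D|^{1/2}M|D|^{1/2}=H(H^{\mathrm T}e^{\mathrm iZ}H)^{-1}H^{\mathrm T}.$$

This proves the first bound.

Now choose a random basis $B$ with probabilities $\pi_B(|D|)$, and let $Y=\sum_{j\in B}z_j$. By the Cauchy–Binet formula,

$$\mathbb E\,e^{tY}=\det(H^{\mathrm T}e^{tZ}H),\qquad t\in\mathbb C .$$

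Differentiating the logarithm twice at $t=0$ gives

$$\operatorname{Var}Y=\operatorname{tr}(H^{\mathrm T}Z^2H)-\operatorname{tr}\big((H^{\mathrm T}ZH)^2\big)\le\|z\|^2\le1 .$$

Hence $|\mathbb E\,e^{\mathrm iY}|\ge\mathbb E\cos(Y-\mathbb EY)\ge1/2$, and therefore

$$\sum_B|\pi_B(D)|=\frac1{|\mathbb E\,e^{\mathrm iY}|}\le2 .$$

Proposition 2.2(iii) now gives $\||D|M\|=\|DM\|\le2\bar\chi$. The remaining equality holds because $M^{\mathrm T}=M$. ∎

*Proof of Lemma 4.1.* Write the trajectory as $(xe^{\alpha(t)},se^{\beta(t)})$. By (7),

$$\dot\alpha=-U\mathbf 1/p,\qquad\dot\beta=-V\mathbf 1,\qquad\alpha(0)=\beta(0)=0,$$

where $U$ and $V$ are evaluated at $(xe^\alpha,se^\beta)$.

Equip $\mathbb C^{2n}$ with the norm $\|\alpha\|+\|\beta\|$. On the ball of radius $1/2$, Lemma 3.1 applies with $\max_jw_j/\min_jw_j\le C$. The vector field is therefore holomorphic on this ball. For a suitable $C_3$, its norm there is at most $C_3\sqrt n\,\chi^\theta/4=1/(4h)$.

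By the existence theorem for holomorphic differential equations, the solution extends to the disc $|t|<2h$ and satisfies

$$\|\alpha(t)\|+\|\beta(t)\|\le\frac{|t|}{4h}.$$

This proves (i).

On that disc, every component of $e^{\alpha}$ and $e^\beta$ has modulus at most $2$. By Cauchy's estimates, its $l$-th Taylor coefficient has modulus at most $2(2h)^{-l}$. The truncation error at $t=h$ is thus at most $2^{1-q}$. By (i), the exact value is at least $1/2$, so the relative error is at most $2^{2-q}\le\varepsilon$. In particular, $x'$ and $s'$ are positive.

The trajectory satisfies (4) for all real $t$, so its Taylor coefficients of positive order lie in $L\times L^\perp$. Hence $(x',s')$ satisfies (4), which proves (ii). ∎
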